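# Initialization-Free Analytic Dynamics for Distributed Optimization with Affine Constraints and Heterogeneous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-free algorithm of Li, Yamashita, Hatanaka and Chesi requires positive initial multipliers, and it can have non-optimal equilibria where a multiplier vanishes. This work studies how far that defect can be repaired without giving up analyticity. First, we construct a passive multiplier dynamics that is polynomial in a real state and the cosine of an angle. For smooth convex objectives and affine constraints on a connected undirected graph, the resulting algorithm converges to an optimal equilibrium from every initial state, under arbitrary unknown constant delays. Then, we prove two lower bounds for the problem of projecting onto an orthant of $\mathbb R^q$. Every polynomial algorithm has at least $2^q$ equilibria on some instance; ours attains this number with all equilibria optimal. Moreover, no analytic algorithm on a Euclidean space with a bounded set of equilibria converges to an optimal equilibrium from every initial state on every instance.

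## I. Introduction

Passivity makes it possible to assemble distributed optimization algorithms from separately analyzed components. The scattering transformation handles unknown communication delays [2], and phase lead compensation handles objectives that are not strictly convex [3]. Li, Yamashita, Hatanaka and Chesi [1] combine these with the squared multiplier of [4], which treats a constraint $g(x)\le0$ by
$$\dot\lambda=2\lambda g(x),\qquad u=\lambda^2. \tag{1}$$
This law is polynomial and needs no projection. It gives convergence under heterogeneous delays when $\lambda(0)>0$.

The restriction on $\lambda(0)$ is real. If $\lambda(0)=0$, the constraint is ignored forever, and initial states near zero produce arbitrarily long violations. Other designs make a similar compromise. Mirror ascent is smooth but works with positive multipliers [5]. Augmented Lagrangian dynamics [6] and Fischer–Burmeister dynamics [7] are not differentiable, and the analytic smoothing in [7] displaces the equilibria. Using $\ln\lambda$ as the state admits every initial value, but this state diverges whenever the constraint is inactive. We know of no analytic dynamics for inequality constraints whose whole state converges to an exactly optimal equilibrium from every initial condition.

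In this work, we construct such a dynamics and show what it must cost.

1. For smooth convex objectives and affine constraints, we replace (1) by a passive system with one real state and one angle. The algorithm of [1] then converges from every initial state under arbitrary constant delays (Theorem 1). Nonlinear convex constraints, which [1] allows, are not covered.
2. Every polynomial algorithm for a quadratic program with $q$ sign constraints has at least $2^q$ equilibria on some instance (Theorem 2). Our algorithm attains the bound. Hence the extra equilibria of (1) cannot be eliminated, but they can all be made optimal.
3. On a Euclidean state space, an analytic algorithm with a bounded set of equilibria cannot achieve the convergence in item 1, even for one constraint (Theorem 3).

The communication and compensator components, with their storage functions, are taken from [1]–[3]. Parametrizing complementarity by powers of the positive and negative parts of one variable is classical [8], [9]. The new component is an analytic and passive realization of that parametrization. Theorem 2 applies a result of Parusiński and Szafraniec [10] together with the standard device of summing signs over a fan [11]. The proof of Theorem 3 is related to analytic continuation of solution branches [12], [13], but it needs no nondegenerate starting solution. Circles in the state space are known to obstruct global stabilization [14]; here they remove an obstruction to global convergence.

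## II. Preliminaries

*Notations:* We write $\lambda_\pm=\max\{\pm\lambda,0\}$. The symbols $\mathrm{col}(\cdot)$, $\|\cdot\|$ and $\otimes$ denote stacking, the Euclidean norm and the Kronecker product. Analytic means real analytic.

The communication graph has node set $\mathcal N=\{1,\dots,N\}$ and a symmetric set $\mathcal E$ of ordered pairs, with weights $a_{ij}=a_{ji}>0$. The neighbors of agent $i$ form the set $\mathcal N_i$.

A system is *passive* if it has a nonnegative storage function whose increase over any time interval is at most the integral of the product of input and output. The storage function need not be continuous.

An equilibrium of an algorithm is *optimal* if its decision variable solves the problem, and *spurious* otherwise. An algorithm is *initialization-free* if, from every initial condition, its whole state converges to an optimal equilibrium.

## III. Passive Multiplier Dynamics on a Cylinder

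Let us consider the problem
$$\min_{z\in\mathbb R^n}\ \sum_{i\in\mathcal N}f_i(z)\quad\text{s.t.}\quad g_l(z)\le0,\quad l=1,\dots,q. \tag{2}$$
The constraint indices are partitioned into sets $\mathcal Q_i$. Agent $i$ knows $f_i$ and the functions $g_l$ with $l\in\mathcal Q_i$.

**Assumption 1.** Each $f_i$ is convex and twice continuously differentiable, each $g_l$ is affine, and (2) has an optimal solution.

Since the constraints are affine, KKT multipliers exist without Slater's condition. An equality can thus be written as two inequalities. In particular, the target matching problem of [1] is covered.

**Assumption 2.** The graph is undirected and connected.

### A. The Multiplier Dynamics

Each constraint receives two states $\lambda,\omega\in\mathbb R$. Define
$$P=1+\lambda^2,\qquad \alpha=\alpha(\omega)=\frac{1-\cos\omega}{2},\qquad u^\pm=(P\alpha\pm\lambda)^4 .$$
With input $v$, output $u$ and gain $\kappa>0$, the dynamics is
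$$\dot\lambda=v+u^-,\qquad \dot\omega=\kappa P^6(\lambda^2-P^2\alpha^2),\qquad u=v+u^++u^-. \tag{3}$$
The input will be the constraint value, and the output will serve as the multiplier. System (3) is analytic on $\mathbb R^2$. When $\omega$ is taken modulo $2\pi$, it is a polynomial system on the cylinder $\mathbb R\times S^1$.

The angle lets $P\alpha$ estimate $|\lambda|$. For fixed $\lambda\ne0$, it has one attracting and one repelling rest point on the circle, and the estimate is exact at both.

For the analysis, put
$$\tau=\frac{\lambda}{P}\in\left[-\tfrac12,\tfrac12\right],\qquad \phi(\lambda)=16\lambda|\lambda|^3,\qquad D=P^4(\alpha^2+\tau^2)^{1/2}\,|\alpha^2-\tau^2|.$$
Then $u^\pm=P^4(\alpha\pm\tau)^4$, $\dot\omega=\kappa P^8(\tau^2-\alpha^2)$ and $u=u^++\dot\lambda$. Each of the conditions $D=0$ and $\dot\omega=0$ is equivalent to $\alpha=|\tau|$.

**Lemma 1.** The input-output pairs $(v^*,u^*)$ at equilibria of (3) are exactly those with
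$$v^*\le0,\qquad u^*\ge0,\qquad u^*v^*=0. \tag{4}$$
At any such equilibrium, $\phi(\lambda^*)=u^*+v^*$.

*Proof.* The equation $\alpha(\omega)=|\tau|$ has a solution for every $\lambda$, and it gives $u^\pm=16\lambda_\pm^4$. The remaining condition $\dot\lambda=0$ gives $v=-16\lambda_-^4$ and $u=16\lambda_+^4$. These pairs range over (4) as $\lambda$ ranges over $\mathbb R$. ∎

### B. Passivity Analysis

Let $\beta=\beta(\tau)\in[0,\pi/2]$ be defined by $\alpha(\beta)=|\tau|$, and set
$$W(\omega,\tau)=\int_\beta^\omega\big(\alpha(s)^4-\tau^4\big)\,ds,\qquad 0\le\omega\le\pi .$$
The integrand has the sign of $s-\beta$ and modulus at most one, so $0\le W\le\pi$. Given an equilibrium as in Lemma 1, define
$$\Phi(\lambda)=\int_{\lambda^*}^{\lambda}\big(\phi(s)-\phi(\lambda^*)\big)\,ds,\qquad
\Psi(\lambda,\omega)=\begin{cases}W(\omega,\tau),&0\le\omega\le\pi,\\ 2\pi-W(-\omega,\tau),&-\pi<\omega<0,\end{cases}$$
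and extend $\Psi$ periodically in $\omega$. The function $\Phi$ is positive definite about $\lambda^*$ and radially unbounded. The function $\Psi$ takes values in $[0,2\pi]$ and does not depend on the reference equilibrium.

**Lemma 2.** Let $\kappa\ge315$. Along any solution of (3) with continuous input, $|\omega(t)-\omega(0)|\le2\pi$, and for $t_1\le t_2$,
$$\big[\Phi+\Psi\big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\Big((u-u^*)(v-v^*)-\tfrac12\dot\lambda^2-D^2\Big)\,dt. \tag{5}$$
In particular, (3) is passive from $v-v^*$ to $u-u^*$ on its entire state space.

*Proof.* **Step 1: jumps of $\Psi$.** We have $\dot\omega\ge0$ at $\omega=0$ and $\dot\omega<0$ at $\omega=\pi$. The equation for $\omega$ is locally Lipschitz, so by comparison every interval $[2k\pi,(2k+1)\pi]$ is forward invariant. A solution that starts between two such intervals either stays there or enters one of them permanently. This proves the bound on $\omega$.

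It also shows that $\Psi$ jumps at most once. A jump goes from a value at least $\pi$ to a value at most $\pi$, so it cannot increase $\Psi$. It remains to prove the differential form of (5) before and after that time.

**Step 2: the angle.** For $\tau\ne0$, the integrand of $W$ vanishes at $\beta$, so
$$\partial_\omega W=\alpha^4-\tau^4,\qquad \partial_\tau W=-4\tau^3(\omega-\beta).$$
Both expressions extend continuously to $\tau=0$. Hence $W$ is continuously differentiable.

For $\omega\in[0,\pi]$, the number $(\omega+\beta)/2$ lies in $[\beta/2,3\pi/4]$. Its sine is therefore at least $\sin(\beta/2)=|\tau|^{1/2}$, and
$$\big|\alpha-|\tau|\big|=\sin\frac{\omega+\beta}{2}\,\sin\frac{|\omega-\beta|}{2}\ge\frac{|\tau|^{1/2}|\omega-\beta|}{\pi}.$$
Since $D\ge\tau^2\big|\alpha-|\tau|\big|$, we obtain $|\partial_\tau W|\le4\pi|\tau|^{1/2}D\le9D$.

The function $\alpha$ is even, so $\partial_\omega\Psi=\alpha^4-\tau^4$ on both halves of the circle. Using $|\dot\tau|\le|\dot\lambda|$, we get on both halves
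$$\dot\Psi\le-\kappa D^2+9D|\dot\lambda|. \tag{6}$$

**Step 3: the supply rate.** Expansion gives
$$u^+-u^--\phi(\lambda)=8P^4\tau\,(\alpha-|\tau|)\,(\alpha^2+\alpha|\tau|+2\tau^2).$$
The last factor is at most $2(\alpha+|\tau|)$, because $\alpha\le1$ and $|\tau|\le\frac12$. Also, $u^+u^-=P^8(\alpha^2-\tau^2)^4$ and $(\alpha^2-\tau^2)^2\le\alpha^2+\tau^2$. Therefore,
$$|u^+-u^--\phi(\lambda)|\le16D,\qquad u^+u^-\le D^2. \tag{7}$$
Substitute $u=u^++\dot\lambda$ and $v=\dot\lambda-u^-$. By Lemma 1, (7) and $u^\pm\ge0$,
$$\begin{aligned}(u-u^*)(v-v^*)&=\dot\lambda^2+\dot\lambda\big(u^+-u^--\phi(\lambda^*)\big)-u^+u^-+u^*u^--v^*u^+\\&\ge\dot\lambda^2+\dot\Phi-16D|\dot\lambda|-D^2 .\end{aligned}$$
Together with (6), this yields
$$\dot\Phi+\dot\Psi\le(u-u^*)(v-v^*)-\dot\lambda^2+25D|\dot\lambda|-(\kappa-1)D^2 .$$
Now $25D|\dot\lambda|\le\frac12\dot\lambda^2+\frac{625}{2}D^2$ and $\kappa\ge315$ give (5). ∎

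## IV. Distributed Optimization with Heterogeneous Communication Delays

We now insert (3) into the algorithm of [1]. Choose $m\ge2$, poles $0=b^i_1<b^i_2<\dots<b^i_m$ and gains $c^i_k>0$. Agent $i$ runs
$$\begin{aligned}\dot\rho^i_k&=-b^i_k\rho^i_k+c^i_k\nu_i,\qquad x_i=\sum_{k=1}^m\rho^i_k,\qquad \dot\xi_i=\sum_{j\in\mathcal N_i}p^\xi_{ij},\\ \nu_i&=-\nabla f_i(x_i)-\sum_{l\in\mathcal Q_i}u_l\nabla g_l+\sum_{j\in\mathcal N_i}p^x_{ij},\end{aligned} \tag{8}$$
where $u_l$ is the output of a copy of (3) with input $v_l=g_l(x_i)$.

Let $y_i=\mathrm{col}(x_i,\xi_i)$ and $r_{ij}=\mathrm{col}(r^x_{ij},r^\xi_{ij})$. The coupling is
$$p_{ij}=\mathrm{col}(p^x_{ij},p^\xi_{ij})=E_{ij}(r_{ij}-y_i),\qquad E_{ij}=a_{ij}\begin{bmatrix}1&-1\\1&0\end{bmatrix}\otimes I_n. \tag{9}$$
Agent $i$ sends a scattering variable $s_{ij}$, which reaches agent $j$ after a constant delay $T_{ij}\ge0$. For a fixed $\eta>0$,
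$$s_{ij}=\eta r_{ij}-p_{ij},\qquad \eta r_{ij}(t)+p_{ij}(t)=s_{ji}(t-T_{ji}). \tag{10}$$

Eliminating $r_{ij}$ and $p_{ij}$ gives
$$s_{ij}(t)=R_{ij}s_{ji}(t-T_{ji})+Q_{ij}y_i(t), \tag{11}$$
where $R_{ij}=R_{ji}=(\eta I-E_{ij})(\eta I+E_{ij})^{-1}$ and $Q_{ij}=(I+R_{ij})E_{ij}$. The eigenvalues of $E_{ij}$ have real part $a_{ij}/2>0$, so $R_{ij}$ has spectral radius less than one. In particular, (11) is uniquely solvable when both delays on an edge vanish.

An initial condition consists of an arbitrary state $(\rho,\xi,\lambda,\omega)$ and arbitrary histories $s_{ij}\in L^2(-T_{ij},0)$. The method of steps gives a unique solution for as long as the state remains bounded. By an equilibrium we mean a constant solution.

**Lemma 3.** Under Assumptions 1 and 2, system (3), (8)–(10) has an equilibrium. At every equilibrium, all $x_i$ equal the same optimal solution of (2).

*Proof.* For constant signals, (10) is equivalent to $r_{ij}=r_{ji}$ and $p_{ij}=-p_{ji}$. By (9), this means $p_{ij}=\frac12E_{ij}(y_j-y_i)$. Then $\dot\xi=0$ and connectivity force all $x_i$ to equal some $z^*$. The compensator is at rest exactly when $\nu_i=0$ and $\rho^i_k=0$ for $k\ge2$. The condition $\nu_i=0$ reads
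$$\nabla f_i(z^*)+\sum_{l\in\mathcal Q_i}u^*_l\nabla g_l=\frac12\sum_{j\in\mathcal N_i}a_{ij}(\xi_i^*-\xi_j^*).$$
By connectivity, these equations can be solved for $\xi^*$ if and only if their left-hand sides sum to zero. Together with Lemma 1, this is the KKT system of (2). ∎

**Theorem 1.** Under Assumptions 1 and 2, let $\kappa\ge315$ and let $T_{ij}\ge0$ be any constants. From every initial condition, the solution of (3), (8)–(10) exists for all $t\ge0$, and the state $(\rho,\xi,\lambda,\omega)$ converges to an equilibrium. This holds with the angles regarded as real numbers. In particular, all $x_i$ converge to the same optimal solution of (2).

*Proof.* **Step 1: boundedness.** Fix any equilibrium and let bars denote deviations from it. Define $V=V_0+\sum_l\Psi_l$, where
$$V_0=\sum_{i}\Big(\sum_{k=1}^m\frac{\|\bar\rho^i_k\|^2}{2c^i_k}+\frac{\|\bar\xi_i\|^2}{2}\Big)+\sum_l\Phi_l+\frac1{4\eta}\sum_{(i,j)\in\mathcal E}\int_{t-T_{ij}}^t\|\bar s_{ij}\|^2 .$$
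Since $g_l$ is affine, $\nabla g_l^T\bar x_i=\bar v_l$. The derivative of the $i$th term of the first sum is therefore
$$-\sum_{k\ge2}\frac{b^i_k}{c^i_k}\|\rho^i_k\|^2-\bar x_i^T\big(\nabla f_i(x_i)-\nabla f_i(z^*)\big)-\sum_{l\in\mathcal Q_i}\bar u_l\bar v_l+\sum_{j\in\mathcal N_i}\bar y_i^T\bar p_{ij}.$$
By (10), the last sum in $V_0$ has derivative $-\sum_{\mathcal E}\bar r_{ij}^T\bar p_{ij}$. By (9),
$$(\bar r_{ij}-\bar y_i)^T\bar p_{ij}=a_{ij}\|r^x_{ij}-x_i\|^2.$$
Convexity and Lemma 2 now give
$$[V]_{t_1}^{t_2}\le-\int_{t_1}^{t_2}\Big(\sum_{i}\sum_{k\ge2}\frac{b^i_k}{c^i_k}\|\rho^i_k\|^2+\sum_{\mathcal E}a_{ij}\|r^x_{ij}-x_i\|^2+\sum_l\big(\tfrac12\dot\lambda_l^2+D_l^2\big)\Big)dt. \tag{12}$$
Thus $\rho$, $\xi$ and $\lambda$ are bounded, and $\omega$ is bounded by Lemma 2. The solution is global, and the integrand in (12) is integrable on $[0,\infty)$.

The $L^2$ norms of $s_{ij}$ on unit time intervals are uniformly bounded. This follows from the bound on $V$ if $T_{ij}>0$, and from (11) otherwise. The same then holds for $r_{ij}$, $p_{ij}$ and the derivative of the state. Hence the state is uniformly continuous.

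**Step 2: limit points.** Let $t_h\to\infty$, and shift the solution in time by $t_h$. Along a subsequence, the shifted states converge locally uniformly, and the shifted signals $r,p,s$ converge weakly in $L^2$ on bounded intervals. These signals enter the equations linearly, so the limit is a solution on $\mathbb R$.

By (12), the limit satisfies $\rho^i_k=0$ for $k\ge2$, $r^x_{ij}=x_i$, $\dot\lambda_l=0$ and $D_l=0$. The equation for $\rho^i_2$ gives $\nu_i=0$, so $\rho^i_1$ is constant. Also, $p^\xi_{ij}=a_{ij}(r^x_{ij}-x_i)=0$ and $\dot\omega_l=0$. Thus the limiting state is constant. Denote its $y$-component by $\hat y$.

Let $\hat s$ be the constant solution of (11) with $y=\hat y$. Iterating (11) $K$ times expresses $s_{ij}-\hat s_{ij}$ as $R_{ij}^K$ times a delayed component of $s-\hat s$, plus finitely many linear terms in delayed values of $y-\hat y$. Hence, for each $T>0$,
$$\limsup_{h\to\infty}\|s_{ij}-\hat s_{ij}\|_{L^2(t_h-T,\,t_h+T)}\le C_T\|R_{ij}^K\|,$$
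with $C_T$ independent of $K$. Letting $K\to\infty$ shows that the shifted scattering variables converge strongly to $\hat s$. Therefore every limit point is an equilibrium.

**Step 3: convergence to one point.** At every limit point, $\alpha(\omega_l)=|\tau_l|$. Thus $W(|\omega_l|,\tau_l)\to0$, where $\omega_l$ is reduced to $(-\pi,\pi]$. Each angle eventually remains in one half of the circle, so $\Psi_l$ converges to $0$ or to $2\pi$.

Now take an equilibrium found in Step 2 as the reference in Step 1. Since $V$ is nonincreasing and each $\Psi_l$ converges, $V_0$ converges. Step 2 gives $V_0(t_h)\to0$, so $V_0(t)\to0$. Hence $\rho$, $\xi$ and $\lambda$ converge.

Finally, $\omega_l$ is bounded and continuous, and its limit points lie in a level set of $\alpha$. That set is discrete, so $\omega_l$ converges. Lemma 3 gives optimality. ∎

**Remark 1.** The accumulated constraint value is also controlled. Since $v_l\le\dot\lambda_l$,
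$$\int_{t_1}^{t_2}g_l(x_i)\,dt\le\lambda_l(t_2)-\lambda_l(t_1).$$
By (12), the right-hand side is bounded uniformly in $t_1\le t_2$ and over bounded sets of initial conditions. For (1), the integral from $0$ to $t$ equals $\frac12\ln\big(\lambda(t)/\lambda(0)\big)$. It has no such bound as $\lambda(0)\downarrow0$ when the optimal multiplier is unique and positive.

## V. Lower Bounds on a Projection Problem

Let us consider the family of problems
$$\min_{z\in\mathbb R^q}\ \tfrac12\|z-\theta\|^2\quad\text{s.t.}\quad z_l\le0,\quad l=1,\dots,q, \tag{13}$$
with solution $z_l=\min\{\theta_l,0\}$. We model a time-invariant algorithm for this family by
$$\dot w=F(w,\theta),\qquad z=H(w,\theta),\qquad w\in X. \tag{14}$$
The algorithm is *polynomial* if $X$ is a real algebraic set and $F,H$ are polynomial in $(w,\theta)$. This allows angles, represented by their sines and cosines.

The dimension of the state is arbitrary, and no passivity or primal-dual structure is assumed. Distributed algorithms with zero delays are included. Linear conserved quantities, such as $\sum_i\xi_i$, may be fixed before the theorems are applied.

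### A. The Number of Equilibria

**Lemma 4 ([10]).** Let $Y\subset\mathbb R^d\times\mathbb R^q$ be a real algebraic set, with fibers $Y_\theta$. There are finitely many polynomials $G_k$ such that, for all $\theta$, the Euler characteristic satisfies $\chi(Y_\theta)=\sum_k\operatorname{sgn}G_k(\theta)$.

**Theorem 2.** Suppose that a polynomial algorithm (14) has an optimal equilibrium for every $\theta\in(-1,1)^q$ with nonzero entries. Then there are such $\theta$, arbitrarily close to zero, for which it has at least $2^q$ equilibria.

*Proof.* For $I\subset\{1,\dots,q\}$, let $z^I(\theta)$ be obtained from $\theta$ by setting the entries in $I$ to zero. Apply Lemma 4 to each of the sets
$$Y^I=\{(w,\theta):\ w\in X,\ F(w,\theta)=0,\ H(w,\theta)=z^I(\theta)\}.$$
Choose positive integers $n_1,\dots,n_q$ such that distinct monomials $\theta^\gamma$ in the resulting polynomials have distinct weights $\sum_ln_l\gamma_l$. For $\sigma\in\{-1,1\}^q$ and small $\varepsilon>0$, put
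$$\theta^\sigma=\mathrm{col}(\sigma_1\varepsilon^{n_1},\dots,\sigma_q\varepsilon^{n_q}).$$
The sign of each nonzero polynomial at $\theta^\sigma$ is that of its term of least weight. As a function of $\sigma$, it has the form $\pm\sigma^\gamma$, and its sum over $\sigma$ is $0$ or $\pm2^q$. Therefore,
$$\sum_\sigma\chi\big(Y^I_{\theta^\sigma}\big)\equiv0\pmod{2^q}. \tag{15}$$

If some instance $\theta^\sigma$ has infinitely many equilibria, we are done. Otherwise, the terms in (15) are cardinalities. One of them is positive, because $z^I(\theta^\sigma)$ is optimal when $I=\{l:\sigma_l=1\}$. Each sum (15) is thus at least $2^q$.

For fixed $\sigma$, the points $z^I(\theta^\sigma)$ are distinct, so the fibers for different $I$ are disjoint. The $2^q$ instances therefore have at least $4^q$ equilibria in total, and one of them has at least $2^q$. ∎

**Remark 2.** The bound is attained. Apply (3), (8) to (13) with one agent, taking angles modulo $2\pi$. At an equilibrium, $\rho$ is determined by the solution of (13), and $\phi(\lambda_l)=\theta_l$. The equation $\alpha(\omega_l)=|\tau_l|$ has two solutions if $\theta_l\ne0$ and one otherwise. There are thus at most $2^q$ equilibria, and all are optimal.

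By comparison, the law (1), written as $\dot u_l=4u_lz_l$, also gives $2^q$ equilibria when all $\theta_l>0$. All but one of them are spurious.

**Remark 3.** Theorem 1 does not assert that every equilibrium is Lyapunov stable. No initialization-free polynomial algorithm for (13) can have that property if its state space is connected and each instance has finitely many equilibria. Indeed, the basins of attraction would form an open partition of the state space. There would then be only one equilibrium, contrary to Theorem 2.

### B. The Role of the Angles

We use Hironaka's principalization theorem in the following form.

**Lemma 5 ([15, Theorem 1.10]; see also [16, Theorem 5.9]).** Let $F\not\equiv0$ be an analytic map from $\mathbb R^{d+1}$ to $\mathbb R^d$, and let $\Omega$ be bounded and open. There are an analytic manifold $\tilde\Omega$ of dimension $d+1$ and a proper analytic map $\Pi:\tilde\Omega\to\Omega$ with two properties. The map $\Pi$ is a diffeomorphism over $\{F\ne0\}$. Near every point of $\tilde\Omega$, there are coordinates $y$ in which $F\circ\Pi=y^\gamma U(y)$, where $y^\gamma$ is a monomial and $U$ is analytic and nowhere zero.

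**Theorem 3.** Let $q=1$ and $X=\mathbb R^d$, and let $F,H$ be analytic. Suppose that, for $\theta=0$, the set of equilibria is bounded and every trajectory converges to an equilibrium. Then (14) has spurious equilibria for values of $\theta$ arbitrarily close to zero.

*Proof.* **Step 1: the degree is odd.** Let $\varphi_t$ be the flow for $\theta=0$, and let $B_0$ be an open ball containing all equilibria. By compactness, there is $T\ge1$ such that every trajectory from $\bar B_0$ visits $B_0$ at some time in $[1,T]$. These trajectories therefore remain in the compact set $K=\varphi_{[0,T]}(\bar B_0)$. Take an open ball $B\supset K$. Compactness again gives $T'>0$ with $\varphi_{T'}(\partial B)\subset K$.

For $0<t\le T'$, the field $(\varphi_t(w)-w)/t$ has no zero on $\partial B$, since a convergent periodic trajectory is an equilibrium. This field tends to $F(\cdot,0)$ as $t\to0$, and it points inward for $t=T'$. Hence the Brouwer degree of $F(\cdot,0)$ on $B$ is $(-1)^d$.

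Let $J$ be any sufficiently small open interval about zero. Then $F$ has no zero on $\partial B\times\bar J$, and the degree is odd for every $\theta\in J$.

**Step 2: curves of equilibria.** Apply Lemma 5 with $\Omega=B\times J$. The line spanned by $U$ defines an analytic map $\Delta:\tilde\Omega\to\mathbb{RP}^{d-1}$. The local definitions agree, because they equal the line spanned by $F\circ\Pi$ on a dense set.

Take a countable atlas of the charts in Lemma 5. By Sard's theorem, there is a unit vector $\zeta$ whose line is a regular value of $\Delta$ and of its restriction to every coordinate subspace in every chart. The preimage $\Sigma$ of this line is an analytic surface, closed in $\tilde\Omega$. At a point of $\Sigma$, at most two chart coordinates vanish, and their differentials are independent on $\Sigma$.

On $\Sigma$ we have $F\circ\Pi=e\,\zeta$, where the scalar function $e$ is locally a monomial times a nonvanishing function. The zero set of $e$ consists locally of one analytic curve or two transversal ones. Separating the curves at their crossings gives a one-dimensional analytic manifold $\Gamma$ without boundary. The map $\Pi$ induces an analytic map
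$$(w,\vartheta):\Gamma\to B\times J,\qquad F(w,\vartheta)=0 .$$
The map $\vartheta$ is proper, because $\Pi$ is proper and $F$ has no zero on $\partial B\times J$.

**Step 3: one curve covers $J$.** Choose a regular value $\theta$ of $\vartheta$ above which there is no crossing. The set $\vartheta^{-1}(\theta)$ is finite. Near each of its points, the part of $\Sigma$ above $\theta$ is a curve with a coordinate $y$, on which $e$ equals $y^k$ times a nonvanishing function. The exponent $k\ge1$ depends only on the component of $\Gamma$.

For small $\varepsilon>0$, the equation $e=\varepsilon$ has one solution near that point if $k$ is odd, and zero or two if $k$ is even. These solutions are simple. By compactness, there are no other solutions above $\theta$.

Under $\Pi$, they correspond bijectively to the solutions of $F(w,\theta)=\varepsilon\zeta$ in $B$. The latter are nondegenerate. Indeed, a vector in the kernel of $\partial_wF$ lifts to a vector tangent to $\Sigma$ along which both the parameter and $e$ are stationary. Such a vector is zero, since the solution is simple.

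By Step 1, the number of solutions is odd. Hence some component $\Gamma_0$ of $\Gamma$ has an odd number of points above $\theta$. The proper map $\vartheta:\Gamma_0\to J$ then has degree one modulo two, so it is onto.

**Step 4: conclusion.** Suppose that all equilibria with $\theta\in J$ are optimal. Then $H(w,\vartheta)=\min\{\vartheta,0\}$ on $\Gamma_0$. This function is analytic on the connected manifold $\Gamma_0$, and it vanishes on the nonempty open set $\{\vartheta>0\}$. It therefore vanishes identically. This is impossible, since $\vartheta$ also takes negative values. ∎

**Remark 4.** Our algorithm avoids Theorem 3 through its angles. Its equilibria for (13) form a finite set when the angles are taken modulo $2\pi$, and an unbounded set when they are real.

Analyticity cannot be weakened to infinite differentiability in Theorem 3. Let $\psi(w)=we^{-1/w}$ for $w>0$ and $\psi(w)=0$ otherwise. The algorithm
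$$\dot w=\theta-\psi(w)+\psi(-w),\qquad z=-\psi(-w)$$
has a single equilibrium, which is optimal and globally attracting.

## VI. Conclusion

For smooth convex objectives and affine constraints, the initialization requirement of [1] can be removed while keeping an analytic, passive multiplier dynamics and robustness to arbitrary constant delays. One angle per constraint suffices. On the projection problem, the resulting worst-case count of $2^q$ equilibria is the least possible for a polynomial algorithm, and analytic algorithms on Euclidean space with bounded equilibria cannot be initialization-free.

We have not proved a convergence rate or tuned (3) for numerical use. Whether an analytic initialization-free algorithm exists for general nonlinear convex constraints is left open. The output of (3) can be negative during transients, whereas the passivity argument for such constraints needs a nonnegative multiplier.
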